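# Identification of Substitutable Context-Free Grammars with Overlapping Predicates from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Numaya, Hendrian, Yoshinaka and Shinohara (2023) learn substitutable languages generated by context-free grammars whose terminals are predicates over an infinite alphabet. Substitutability of the language allows the predicates to be taken pairwise disjoint. We ask what happens when the grammar is substitutable as a grammar over its predicates, but the predicates overlap. For a fixed finite set of predicates, the resulting languages are identifiable in the limit from positive data if and only if every predicate has an *anchor*, a character that satisfies no other predicate of the set. In particular, two nested predicates make identification impossible, even if the learner knows them. For unknown predicates, identification is possible exactly when anchors exist and the unions of predicates that may be used together are identifiable. If the least character of each predicate is an anchor, a learner for single predicates suffices, provided that no two predicates are interchangeable, and polynomial update time and small characteristic sets carry over. With arbitrary anchors, exponentially many examples can be necessary.

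**Keywords:** Identification in the limit; Substitutability; Infinite alphabets; Lexical ambiguity; Anchors

## 1. Introduction

Symbolic automata and grammars handle infinite alphabets by using *predicates* in place of characters. Argyros and D'Antoni (2018) turned query learners for predicates into query learners for symbolic automata. Numaya et al. (2023) obtained a counterpart for positive data, by combining a predicate learner with the algorithm of Clark and Eyraud (2007) for substitutable context-free languages (CFLs). Their targets have a special form. In a substitutable language, two predicates that share one character lie in the same congruence class. Each target is therefore a language over a finite alphabet whose letters have been replaced by *disjoint* sets. Yet predicates such as "even" and "congruent to 1 modulo 3" overlap, as do the word classes of a natural language.

This paper asks how much overlap identification can tolerate. We require substitutability only of the *skeleton* of a grammar, the set of strings of predicates that it generates. Two lines of earlier work concern such lexical ambiguity. Kanazawa (1998) showed that finite ambiguity is harmless for classes of finite elasticity, but the substitutable CFLs do not have finite elasticity. In statistical learning, Stratos et al. (2016) and Clark and Fijalkow (2020) assume that every hidden state or nonterminal has an unambiguous word, called an anchor. We borrow this notion from them. In their work it is one of the sufficient conditions for estimating a model from frequencies.

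We show that, for substitutable skeletons, anchors mark the exact boundary of identification from positive data. The main step is the negative direction: *every* finite set of predicates in which one predicate lacks an anchor gives an unidentifiable class (Section 3). When anchors exist, the learner need not be told the predicates or the anchors (Section 4). An efficient special case strictly extends the main theorem of Numaya et al. under the same assumption on the predicates (Section 5). The languages we learn need not satisfy the relaxations of substitutability due to Yoshinaka (2008) and Kuriyama (2014), even on finite subalphabets.

## 2. Preliminaries

### 2.1. Identification in the limit from positive data

A *presentation* of a nonempty set $C$ is an infinite sequence whose entries are exactly the elements of $C$. A *learner* $\Lambda$ is a total computable map from finite sequences to descriptions. It *identifies* $C$ if, on the prefixes of every presentation of $C$, its output is eventually one fixed description of $C$ (Gold, 1967). A class is *identifiable* if one learner identifies all its members.

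**Lemma 1 (Blum and Blum, 1975)** *If $\Lambda$ identifies $C$, then it has a* locking sequence *for $C$: a nonempty finite sequence $\sigma$ over $C$ such that $\Lambda(\sigma)$ describes $C$ and $\Lambda(\sigma\tau)=\Lambda(\sigma)$ for every finite sequence $\tau$ over $C$.*

Extending a locking sequence to a presentation of a subset gives the following fact.

> $(\ast)$ Let $\sigma$ be a locking sequence of $\Lambda$ for $C$. If $\Lambda$ identifies a set $C'\subseteq C$ that contains the entries of $\sigma$, then $C'=C$.

Neither statement depends on the computability of $\Lambda$.

### 2.2. Languages and grammars

Languages do not contain the empty string $\varepsilon$. We write $L_{\le n}$ for the strings of $L$ of length at most $n$. A *context* is a pair $\chi=\langle u,v\rangle$ of strings. We put $|\chi|=|uv|$ and $\chi\odot x=uxv$. For nonempty strings, $x\sim_L y$ means that $\chi\odot x,\chi\odot y\in L$ for some $\chi$, and $x\equiv_L y$ means that $\chi\odot x\in L\iff\chi\odot y\in L$ for all $\chi$. The relation $\equiv_L$ is a congruence.

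**Definition 2 (Clark and Eyraud, 2007)** *A language $L$ is* substitutable *if $x\sim_L y$ implies $x\equiv_L y$.*

For a finite language $B$, the grammar $G_B$ has a start symbol $S$ and a nonterminal $\langle\!\langle x\rangle\!\rangle$ for each nonempty substring $x$ of a member of $B$. Its rules are

$$S\to\langle\!\langle x\rangle\!\rangle\ \ (x\in B),\qquad \langle\!\langle x\rangle\!\rangle\to\langle\!\langle y\rangle\!\rangle\ \ (x\sim_B y),\qquad \langle\!\langle xy\rangle\!\rangle\to\langle\!\langle x\rangle\!\rangle\langle\!\langle y\rangle\!\rangle,\qquad \langle\!\langle a\rangle\!\rangle\to a,$$

where $a$ is a single symbol. Let $H(B)$ be its language. Then $B\subseteq H(B)$.

Consider a grammar in Chomsky normal form without useless nonterminals. For each nonterminal $N$, choose a shortest yield $\omega_N$ and a shortest terminal context $\chi_N$ in which $N$ is derived. The *core set* consists of the strings $\chi_N\odot\omega_N$, the strings $\chi_N\odot\omega_{N_1}\omega_{N_2}$ for rules $N\to N_1N_2$, and the strings $\chi_N\odot a$ for rules $N\to a$.

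**Lemma 3 (Clark and Eyraud, 2007; Yoshinaka, 2008)** *If $B\subseteq K$ and $K$ is substitutable, then $H(B)\subseteq K$. If $B$ includes a core set of a CFL $K'$, then $K'\subseteq H(B)$.*

**Proof** For the first claim, induction on derivations shows that every yield of $\langle\!\langle x\rangle\!\rangle$ is $\equiv_K$-congruent to $x$. For the second, $G_B$ simulates each rule for $K'$ in two steps, with $\langle\!\langle\omega_N\rangle\!\rangle$ in the role of $N$. ∎

### 2.3. The learning target

Let $\Sigma$ be an effectively given countable alphabet and $\Psi$ a recursive set of *predicates*. Each $\varphi\in\Psi$ denotes a nonempty set $[\![\varphi]\!]\subseteq\Sigma$, and $a\in[\![\varphi]\!]$ is decidable. For strings and sets of strings of predicates, put

$$[\![\varphi_1\cdots\varphi_n]\!]=[\![\varphi_1]\!]\cdots[\![\varphi_n]\!],\qquad [\![K]\!]=\bigcup_{\alpha\in K}[\![\alpha]\!].$$

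A $\Psi$-CFG is a context-free grammar whose terminals are predicates. As an ordinary grammar it generates its *skeleton* $K\subseteq\Psi^+$, and the language it describes is $[\![K]\!]$. Our language learners output $\Psi$-CFGs. Learners for unions of predicates output finite sets of predicates.

**Definition 4** *A* lexicon *is a nonempty finite set $\Phi$ of predicates with pairwise distinct denotations. Its* overlap *is the largest number of its predicates satisfied by one character. An* anchor *of $\varphi\in\Phi$ is a character that satisfies $\varphi$ and no other member of $\Phi$. The lexicon is* anchored *if each of its members has an anchor.*

**Definition 5** *A skeleton is* reduced *if it has no two strings of equal length that differ in exactly one position. Let $\mathcal S(\Phi)$ be the class of languages $[\![K]\!]$ with $K\subseteq\Phi^+$ a nonempty substitutable CFL. Let $\mathcal S_{\mathrm r}(\Phi)$ be the subclass obtained from reduced $K$.*

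A substitutable skeleton is reduced exactly when no two of the predicates occurring in it are congruent.

The class $\Psi\text{-}\mathcal{SCFL}$ of Numaya et al. consists of the substitutable languages of $\Psi$-CFGs in which each congruence class of occurring characters is denoted by a predicate. It is the union of the classes $\mathcal S_{\mathrm r}(\Phi)$ over the lexicons of overlap 1. Indeed, such a language has finitely many classes of characters, and restricting it to one representative per class gives a reduced substitutable skeleton. Conversely, at overlap 1 the language $[\![K]\!]$ is the inverse image of $K$ under a letter-to-letter map. It is thus substitutable, and its classes of characters are the predicates when $K$ is reduced.

**Example 1** *Let $\Sigma=\mathbb N$, and let $\Psi_0$ consist of the predicates $\psi_{n,m}$ denoting the numbers congruent to $m$ modulo $n$. The grammar*

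$$S\to\psi_{2,0}\,S\,\psi_{3,1}\mid\psi_{5,3}$$

*has a reduced substitutable skeleton. Its predicates have the anchors $0$, $1$ and $3$, and the character $z=28$ satisfies all three.*

*For even $m>0$, its language contains $x=z^m0z^{2m}$, $y=z^m0z^{3m}$ and $z^my$, but not $z^mx$. So the language is not substitutable. Any given morphism into a finite semigroup identifies $x$ and $y$ for a suitable $m$. Hence even the restriction to $\{0,28\}$ lies outside all the classes of Kuriyama (2014), which require substitutability only of strings identified by such a morphism. Those classes include the $k,l$-substitutable CFLs of Yoshinaka (2008).*

Our main result is the following characterization.

**Theorem 6** *Let $\mathbb F$ be any family of lexicons. The class $\bigcup_{\Phi\in\mathbb F}\mathcal S(\Phi)$ is identifiable if and only if*

1. *every $\Phi\in\mathbb F$ is anchored, and*
2. *the class of unions $\{\,[\![X]\!]\mid\varnothing\ne X\subseteq\Phi\in\mathbb F\,\}$ is identifiable.*

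*In particular, $\mathcal S(\Phi)$ is identifiable if and only if $\Phi$ is anchored.*

## 3. Lexicons without anchors

Fix a lexicon $\Phi$ that is not anchored. Name its predicates $0,1,\dots,r$ so that

$$[\![0]\!]\subseteq[\![1]\!]\cup\dots\cup[\![r]\!].$$

Then $r\ge1$ and $[\![0]\!]\ne[\![1]\!]$.

We construct a skeleton with two kinds of strings, *lower* and *upper*. The upper strings will cover the denotations of all lower strings except for a sparse sequence $\mu_1,\mu_2,\dots$. No finite part of that sequence will force the rest by substitution. We first build the skeleton over an auxiliary alphabet and then encode it over $\Phi$. Block encodings need not preserve substitutability, so we work with a stronger property.

Call a language $K$ *tight* if any two distinct strings of $K$ can be written as $pxq$ and $pyq$, where $x$ and $y$ are nonempty, have different first symbols, have different last symbols, and satisfy $x\equiv_K y$. Necessarily $p$ is the longest common prefix of the two strings and $q$ is their longest common suffix.

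A *field* with $R$ slots is a string $0z_10z_2\cdots0z_R0$ with $z_1,\dots,z_R\in\Phi$. A *block code* is a morphism $h:\Delta^*\to\Phi^*$ of the form

$$h(\delta)=e_1(\delta)\,11\,e_2(\delta)\,e_3(\delta),$$

where $e_1,e_2,e_3$ are injective maps from $\Delta$ to the fields with $R$ slots, for a fixed $R$.

**Lemma 7** *Let $K$ be tight.*

*(a) $K$ is substitutable.*

*(b) $\pi^{-1}(K)$ is tight for every letter-to-letter morphism $\pi$.*

*(c) $h(K)$ is tight and reduced for every block code $h$.*

**Proof** (a) Let $uXv$ and $uYv$ be distinct strings of $K$, and write them as $pxq$ and $pyq$. Then $p=up_1$ and $q=q_1v$ for some $p_1,q_1$. Hence $X=p_1xq_1\equiv_K p_1yq_1=Y$.

(b) Let $\alpha\ne\beta$ belong to $\pi^{-1}(K)$. If $\pi(\alpha)=\pi(\beta)$, take the substrings that run from the first disagreement to the last. They have the same image, so they are congruent. Otherwise write $\pi(\alpha)=pxq$ and $\pi(\beta)=pyq$. The longest common prefix and suffix of $\alpha,\beta$ have lengths at most $|p|$ and $|q|$. Removing them leaves strings that differ at both ends and have images $p_1xq_1$ and $p_1yq_1$ for some $p_1,q_1$. The images are congruent in $K$, so the strings are congruent in $\pi^{-1}(K)$.

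(c) Take distinct strings $pxq,pyq\in K$ as in the definition. The strings $h(x)$ and $h(y)$ disagree within their first fields and, when aligned on the right, within their last fields. Removing their longest common prefix and suffix gives $h(x)=sXs'$ and $h(y)=sYs'$. Here $X$ and $Y$ differ at both ends, and they retain the part $11e_2(\delta)$ of every block of $h(x)$ and $h(y)$, respectively.

In a string $h(\gamma)$, the substring $11$ occurs only at its designated place in a block. Since $e_2$ is injective, every occurrence of $X$ in $h(\gamma)$ therefore has the context $\langle h(p')s,\,s'h(q')\rangle$ for some factorization $\gamma=p'xq'$. If $\gamma\in K$, replacing this occurrence by $Y$ gives $h(p'yq')\in h(K)$. By symmetry, $X\equiv_{h(K)}Y$, so $h(K)$ is tight. It is reduced because $|X|>1$ for every pair of distinct strings. ∎

In the following linear grammar, **every occurrence of $\circ$ or $\bullet$ stands for a different terminal**. We call $\circ$ or $\bullet$ the *color* of that terminal.

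$$
\begin{array}{lll}
\text{lower rules:}& S\to\circ A_1\circ, & A_1\to\circ A_1\circ\ \mid\ \bullet A_2\circ,\\
&& A_2\to\circ A_2\circ\ \mid\ \circ,\\[4pt]
\text{upper rules:}& S\to\circ\, C_1{\circ}{\circ}{\circ}, & C_1\to\circ\, C_1{\circ}{\circ}{\circ}\ \mid\ \bullet\, C_2\circ\ \mid\ \circ\, C_3\circ,\\
&& C_2\to\circ\, C_2\circ\ \mid\ \circ,\\
&& C_3\to\circ\, C_3\circ\ \mid\ \bullet.
\end{array}
$$

Let $J$ be its language, and let $\Gamma_0$ and $\Gamma_1$ be the terminals of the lower and upper rules. Every string of $J$ is either *lower* or *upper*, and it has exactly one terminal of color $\bullet$. Its *shape* is $(i,j)$ if $i$ terminals precede that terminal and $j$ follow it.

There is exactly one lower string of shape $(i,i+2m)$ for each $i,m\ge1$, and there are no others. Here $m$ is the number of applications of rules for $A_2$. The shapes of the upper strings are $(n,3n+2k)$ and $(n+k,3n+k)$ for $n,k\ge1$. It follows that

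$$\text{some upper string has shape }(i,i+2m)\iff m\ne i.\tag{1}$$

Indeed, for $m>i$ take $n=i$ and $k=m-i$ in the first form. For $m<i$ take $n=m$ and $k=i-m$ in the second. Neither form equals $(i,3i)$.

Let $\mu_i$ be the lower string of shape $(i,3i)$. Let $J_n$ consist of all upper strings together with $\mu_1,\dots,\mu_n$.

**Lemma 8** *The languages $J$ and $J_n$ are tight.*

**Proof** Every string $\gamma\in J$ has exactly one terminal that comes from a rule with no nonterminal on its right-hand side. Read leftward from there, the terminals of $\gamma$ name the rules of its derivation in reverse order. Consequently, if a terminal string $x$ with $N\Rightarrow^*x$ occurs in $\gamma$, then it occurs only once, and the derivation of $\gamma$ ends with $N\Rightarrow^*x$.

The derivations of two distinct strings agree up to some $S\Rightarrow^*pNq$ and then use different rules. The strings are thus $pxq$ and $pyq$, where $x$ and $y$ are yields of $N$ that differ at both ends. By the previous paragraph, either may replace the other in any string of $J$. So $J$ is tight.

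For $J_n$ we use the same factorization and distinguish three cases.

- Both strings are upper. Then $x$ and $y$ occur only in upper strings, and exchanging them gives upper strings.
- One string is upper and one is lower. Then $N=S$, and $x$ and $y$ occur only in the empty context.
- The strings are $\mu_i$ and $\mu_j$. Then $N=A_1$, so each of $x$ and $y$ determines the parameter $m$ of any string that contains it. In $J_n$, the string $x$ occurs only in $\mu_i$, and $y$ only in $\mu_j$. Both have the single context $\langle p,q\rangle$.

In each case $x\equiv_{J_n}y$. ∎

We will cover the block of a lower terminal by blocks in which some occurrences of $0$ are replaced by predicates from $1,\dots,r$. Each of the three fields of a covering block must still determine the whole block. The next lemma makes this possible. Write $[t]=\{1,\dots,t\}$.

**Lemma 9** *There are $t\ge1$ and six functions $g_{s,b}:[t]^2\to[r]$, for $s\in[3]$ and $b\in[2]$, with the following property. For any six functions $f_{s,b}:[t]\to[r]$, some $(i,j)\in[t]^2$ satisfies*

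$$f_{s,1}(i)=g_{s,1}(i,j)\quad\text{and}\quad f_{s,2}(j)=g_{s,2}(i,j)\qquad\text{for all }s\in[3].$$

**Proof** Choose all values of the $g_{s,b}$ independently and uniformly. For fixed functions $f_{s,b}$, the $t^2$ pairs succeed independently, each with probability $r^{-6}$. The probability that some choice of the $f_{s,b}$ has no successful pair is at most $r^{6t}(1-r^{-6})^{t^2}$. This is less than 1 for large $t$. ∎

Define

$$\Delta=\Gamma_0\cup\{\,(c,d,i,j)\mid c\in\Gamma_0\text{ and }d\in\Gamma_1\text{ have the same color},\ i,j\in[t]\,\},$$

and put $\pi(c)=c$ and $\pi(c,d,i,j)=d$. We use fields with a slot for each $c\in\Gamma_0$ and a slot for each triple in $\Gamma_1\times[2]\times[t]$. For $s\in[3]$, define the following fields, in which all unmentioned slots hold $0$.

- The field $e_s(c)$ has $1$ in slot $c$.
- The field $e_s(c,d,i,j)$ has $1$ in slot $c$, has $g_{s,1}(i,j)$ in slot $(d,1,i)$, and has $g_{s,2}(i,j)$ in slot $(d,2,j)$.

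The set of nonzero slots of $e_s(\delta)$ determines $\delta$. These maps therefore define a block code $h$. Let $c_\bullet$ be the only member of $\Gamma_0$ of color $\bullet$.

**Lemma 10** *(a) If $c\in\Gamma_0$ and $d\in\Gamma_1$ have the same color, then $[\![h(c)]\!]\subseteq\bigcup_{i,j}[\![h(c,d,i,j)]\!]$.*

*(b) For each $c\in\Gamma_0-\{c_\bullet\}$, some $w_c\in[\![h(c)]\!]$ belongs to none of the sets $[\![h(c_\bullet,d,i,j)]\!]$.*

**Proof** (a) Let $w\in[\![h(c)]\!]$. The character of $w$ in slot $(d,b,i)$ of the $s$th field satisfies $0$, so it satisfies some predicate $f_{s,b}(i)\in[r]$. For the pair $(i,j)$ given by Lemma 9, we have $w\in[\![h(c,d,i,j)]\!]$.

(b) In the first field, the slots $c$ and $c_\bullet$ hold $1,0$ in $h(c)$, and they hold $0,1$ in every $h(c_\bullet,d,i,j)$. The sets $[\![0]\!]$ and $[\![1]\!]$ are nonempty and distinct, so some pair of characters lies in $[\![1]\!]\times[\![0]\!]$ but not in $[\![0]\!]\times[\![1]\!]$. Choose $w_c$ with this pair in those two slots. ∎

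**Theorem 11** *If $\Phi$ is not anchored, there are reduced substitutable linear languages $K,K_1,K_2,\ldots\subseteq\Phi^+$ such that*

$$[\![K_1]\!]\subsetneq[\![K_2]\!]\subsetneq\cdots\qquad\text{and}\qquad\bigcup_n[\![K_n]\!]=[\![K]\!].$$

*Consequently $\mathcal S_{\mathrm r}(\Phi)$ is not identifiable, even by a noncomputable learner.*

**Proof** Let $K=h(\pi^{-1}(J))$ and $K_n=h(\pi^{-1}(J_n))$. These languages are linear, and they are reduced and substitutable by Lemmas 7 and 8. Let $U$ be the union of the sets $[\![h(\beta)]\!]$ for which $\pi(\beta)$ is an upper string.

Let $\alpha$ be a lower string other than the $\mu_i$. By (1), some upper string has the same sequence of colors as $\alpha$. Applying Lemma 10(a) at each position gives $[\![h(\alpha)]\!]\subseteq U$. Hence

$$[\![K]\!]=U\cup\bigcup_{i\ge1}[\![h(\mu_i)]\!],\qquad [\![K_n]\!]=U\cup\bigcup_{i\le n}[\![h(\mu_i)]\!].$$

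It remains to show that the chain is strict. Write $\mu_{n+1}=c_1\cdots c_l$ and put $w=w_{c_1}\cdots w_{c_l}$, where $w_{c_\bullet}$ is any member of $[\![h(c_\bullet)]\!]$. Then $w\in[\![K_{n+1}]\!]$, and $w$ is too long to belong to $[\![h(\mu_i)]\!]$ for $i\le n$.

Suppose that $w\in[\![h(\delta_1\cdots\delta_l)]\!]$ with $\pi(\delta_1\cdots\delta_l)$ upper. By (1), this upper string has its terminal of color $\bullet$ at a position $k$ with $c_k\ne c_\bullet$. Then $\delta_k$ has the form $(c_\bullet,d,i,j)$ and $w_{c_k}\in[\![h(\delta_k)]\!]$, contrary to Lemma 10(b). Thus $w\notin[\![K_n]\!]$.

Finally, the entries of a locking sequence for $[\![K]\!]$ would lie in some $[\![K_n]\!]$. By $(\ast)$, the learner would fail on $[\![K_n]\!]$. ∎

The theorem applies, for instance, to the lexicon $\{\psi_{4,0},\psi_{2,0}\}$. It also applies over a two-letter alphabet, with predicates for $\{a\}$ and $\{a,b\}$.

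## 4. Learner

If the lexicon is anchored and known, learning is easy. Fix one anchor per predicate. The examples spelled with these anchors form a presentation of the skeleton. This section treats the case where neither the lexicon nor the anchors are known.

A *category* is a nonempty finite set of predicates, and it denotes their union. We use categories as predicates. A grammar over categories becomes a $\Psi$-CFG when each category is made a nonterminal that derives its members.

**Lemma 12** *If $\Phi$ is anchored, every language in $\mathcal S(\Phi)$ equals $[\![K]\!]$ for a reduced substitutable CFL $K$ over an anchored lexicon of categories.*

**Proof** Group the predicates that occur in the given skeleton into congruence classes. Restrict the skeleton to one representative per class, and rename each representative by its class. The result is a substitutable CFL with the same denotation. It is reduced because distinct representatives share no context. An anchor of a predicate is an anchor of its class. ∎

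The *slice* of a language $L$ at a context $\chi$ is

$$L/\chi=\{\,a\in\Sigma\mid\chi\odot a\in L\,\}.$$

For any skeleton $B$,

$$[\![B]\!]/\langle u,v\rangle=\bigcup\{\,[\![\varphi]\!]\mid\alpha\varphi\beta\in B,\ u\in[\![\alpha]\!],\ v\in[\![\beta]\!]\,\}.\tag{2}$$

**Lemma 13** *Let $B$ and $B'$ be reduced skeletons over anchored lexicons. If $[\![B]\!]=[\![B']\!]$, then $B$ and $B'$ coincide once predicates with equal denotations are identified.*

**Proof** We recover $B$ from $[\![B]\!]$. By (2), every slice is a union of predicates that occur in $B$. Let $\alpha\varphi\beta\in B$, and spell $\alpha$ and $\beta$ with anchors to obtain $u$ and $v$. No other strings over the lexicon match $u$ and $v$, and $B$ is reduced. So the slice at $\langle u,v\rangle$ is exactly $[\![\varphi]\!]$.

No predicate of an anchored lexicon includes another. The predicates occurring in $B$ therefore denote exactly the minimal nonempty slices of $[\![B]\!]$. A string $\gamma$ of these predicates belongs to $B$ if and only if $[\![\gamma]\!]\subseteq[\![B]\!]$, as one sees by spelling $\gamma$ with anchors. ∎

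Let $\mathcal L$ be a class of languages, each of which belongs to $\mathcal S(\Phi)$ for some anchored $\Phi$. We say that $\mathcal L$ has *learnable slices* if there are learners $\Lambda_0,\Lambda_1,\dots$, computable uniformly in the index, such that $\Lambda_{|\chi|}$ identifies every nonempty slice $L/\chi$ with $L\in\mathcal L$. Assume this, and let $w_1,w_2,\dots$ be a presentation of a target $L_*\in\mathcal L$.

A *candidate* is a tuple $(n,B,A,Z,t_0)$. Here $n$ and $t_0$ are positive integers, and $B$ is a nonempty finite set of strings of categories, each of length at most $n$. The map $A$ assigns a character to each category occurring in $B$. The set $Z$ is a finite set of nonempty finite sequences of characters. Let $F$ be the set of characters occurring in $Z$. The candidate is *valid* if the following conditions hold.

- **(C1)** $B$ is reduced, and $A$ assigns anchors to the categories occurring in $B$.
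- **(C2)** $[\![B]\!]\cap F^+\subseteq\{w_1,\dots,w_{t_0}\}$.
- **(C3)** Every $w_i$ belongs to $[\![H(B)]\!]$, and it belongs to $[\![B]\!]$ if $|w_i|\le n$.
- **(C4)** For every $\chi$ with $[\![B]\!]/\chi\ne\varnothing$, some $\sigma\in Z$ is a locking sequence of $\Lambda_{|\chi|}$ for $[\![B]\!]/\chi$.

Invalidity can always be detected in finite time. Conditions (C1) and (C2) are decidable, and a failure of (C3) is witnessed by one example. A failure of (C4) is witnessed by a context $\chi$, a member of its slice, and one of the following for each $\sigma\in Z$:

- an entry of $\sigma$ outside the slice;
- a character on which $[\![\Lambda_{|\chi|}(\sigma)]\!]$ and the slice disagree;
- a sequence $\tau$ over the slice with $\Lambda_{|\chi|}(\sigma\tau)\ne\Lambda_{|\chi|}(\sigma)$.

The learner enumerates candidates, in the manner of Angluin's (1980) learning by tell-tale sets.

> **Algorithm 1: Learning with unknown anchors**
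>
> **for** $t=1,2,\dots$ **do**
> 1. Read $w_t$.
> 2. For each of the first $t$ candidates, run $t$ steps of a search for a witness of invalidity.
> 3. Output $G_B$ for the first of these candidates that is not refuted, or an arbitrary grammar if all are refuted.

**Lemma 14** *A valid candidate exists.*

**Proof** Write $L_*=[\![K]\!]$ as in Lemma 12. Choose $n$ so that $B=K_{\le n}$ includes a core set of $K$. Then $[\![B]\!]=(L_*)_{\le n}$ and $H(B)=K$, so (C3) holds. Anchors give (C1).

Every nonempty slice $[\![B]\!]/\chi$ equals $L_*/\chi$ and has $|\chi|<n$. By (2), only finitely many pairs $(|\chi|,[\![B]\!]/\chi)$ arise in this way. Let $Z$ contain a locking sequence for each pair, which gives (C4). The set $[\![B]\!]\cap F^+$ is a finite subset of $L_*$, so (C2) holds for large $t_0$. ∎

**Lemma 15** *Every valid candidate satisfies $[\![H(B)]\!]=L_*$.*

**Proof** By (C3), $(L_*)_{\le n}\subseteq[\![B]\!]$. We show that every $w\in[\![B]\!]$ belongs to $L_*$, by induction on the number of positions of $w$ that hold a character outside $F$. If there is none, (C2) applies.

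Otherwise write $w=\chi\odot a$ with $a\notin F$, and take $\sigma\in Z$ for $\chi$ as in (C4). Each entry $b$ of $\sigma$ lies in $F$ and satisfies $\chi\odot b\in[\![B]\!]$. By the induction hypothesis, $b\in L_*/\chi$. So $L_*/\chi$ is a nonempty subset of $[\![B]\!]/\chi$ that contains the entries of $\sigma$, and $\Lambda_{|\chi|}$ identifies it. By $(\ast)$ the two slices are equal. Hence $w\in L_*$.

We now have $[\![B]\!]=[\![K_{\le n}]\!]$, with $K$ as in Lemma 12. By (C1) and Lemma 13, we may identify $B$ with $K_{\le n}$. Lemma 3 gives $[\![H(B)]\!]\subseteq L_*$, and (C3) gives the reverse inclusion. ∎

**Theorem 16** *If $\mathcal L$ has learnable slices, then Algorithm 1 identifies $\mathcal L$.*

**Proof** By Lemma 14 there is a first valid candidate. It is never refuted, and each of its finitely many predecessors is eventually refuted. Its grammar is correct by Lemma 15. ∎

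**Proof of Theorem 6** By (2), every nonempty slice is one of the unions in condition 2. The two conditions are therefore sufficient by Theorem 16.

Condition 1 is necessary by Theorem 11. For condition 2, note that every nonempty $X\subseteq\Phi$ is itself a substitutable skeleton, consisting of strings of length one. A language learner thus identifies $[\![X]\!]$. We obtain a learner for the unions by replacing each output grammar by the strings of length one in its skeleton.

For a single lexicon the class of unions is finite, so condition 2 holds. ∎

For reduced skeletons and bounded overlap, only unions of bounded size are needed.

**Corollary 17** *Suppose that the unions of at most $m$ predicates of $\Psi$ are identifiable, uniformly in $m$. Then for every $k$, the union of the classes $\mathcal S_{\mathrm r}(\Phi)$ over all anchored lexicons of overlap at most $k$ is identifiable.*

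**Proof** In (2), at most $k^{|uv|}$ pairs $\alpha,\beta$ match $u,v$. In a reduced skeleton, each pair admits at most one $\varphi$. So the class has learnable slices. ∎

A class has *finite elasticity* if there are no infinite sequences $a_0,a_1,\dots$ of elements and $C_1,C_2,\dots$ of members with $a_0,\dots,a_{i-1}\in C_i$ and $a_i\notin C_i$. Wright (1989; see also Motoki et al., 1991) showed that this property passes to unions of at most $m$ members, and that it gives a learner that uses only the membership test. The corollary therefore holds for every $\Psi$ of finite elasticity. This includes $\Psi_0$, because two distinct numbers lie together in only finitely many residue classes. Arbitrary finite unions from $\Psi_0$, by contrast, are not identifiable (Numaya et al., 2023). Appendix A shows that no single value of $m$ suffices in the corollary.

## 5. Learning efficiency

Algorithm 1 is not efficient. This section gives an efficient learner for a natural choice of anchors, and then shows that some such restriction is needed.

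Fix a decidable well-order on $\Sigma$. Order contexts $\langle u,v\rangle$ by the length-lexicographic order on $u\#v$, where $\#$ is a new least symbol. Call a lexicon *least-anchored* if $\min[\![\varphi]\!]$ is an anchor of each of its predicates $\varphi$. Let $\mathcal M$ be the union of the classes $\mathcal S_{\mathrm r}(\Phi)$ over these lexicons. No bound on the overlap is imposed. The class $\mathcal M$ includes $\Psi\text{-}\mathcal{SCFL}$, and Example 1 shows that the inclusion is proper for $\Psi_0$.

Let $L_*=[\![K]\!]\in\mathcal M$, where every predicate of $\Phi$ occurs in $K$. Put $b_\varphi=\min[\![\varphi]\!]$, and let $\chi_\varphi$ be the least context with $\chi_\varphi\odot b_\varphi\in L_*$.

**Lemma 18** $L_*/\chi_\varphi=[\![\varphi]\!]$.

**Proof** Let $\chi_\varphi=\langle u,v\rangle$. Since $b_\varphi$ is an anchor, some $\alpha\varphi\beta\in K$ has $u\in[\![\alpha]\!]$ and $v\in[\![\beta]\!]$. Spelling $\alpha$ and $\beta$ with least characters gives a context of $b_\varphi$ that is no larger at any position. By minimality it equals $\chi_\varphi$. So $u$ and $v$ consist of anchors, and the claim follows from (2) because $K$ is reduced. ∎

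Let $\Lambda$ be a learner that identifies single predicates using $\Psi$. As in Numaya et al. (2023), we run several instances of $\Lambda$. Here each instance receives characters from only one context.

> **Algorithm 2: Extracting a sample of the skeleton**
>
> **Input:** examples $w_1,\dots,w_t$, forming the set $W$.
> 1. Set $A:=\varnothing$.
> 2. **while** some character occurring in $W$ is outside $A\cup\bigcup_{b\in A}[\![\theta_b]\!]$ **do**
>    - Let $b$ be the least such character, and let $\chi$ be the least context with $\chi\odot b\in W$.
>    - For $i\le t$, let $a_i=a$ if $w_i=\chi\odot a$ for a character $a$, and let $a_i=b$ otherwise.
>    - Set $\theta_b:=\Lambda(a_1,\dots,a_t)$ and add $b$ to $A$.
> 3. Return the set $B$ obtained from $W\cap A^+$ by replacing each $b$ by $\theta_b$.

A *characteristic set* of $C$ for an algorithm is a finite set $D\subseteq C$ such that the output describes $C$ whenever the input consists of examples of $C$ and includes $D$ (cf. de la Higuera, 1997).

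**Theorem 19** *(a) The learner that runs Algorithm 2 and outputs $G_{B_{\le n}}$, for the least $n$ with $B\subseteq H(B_{\le n})$, identifies $\mathcal M$. Its update time is polynomial in the size of the data if $\Lambda$, the membership test for predicates and the comparison of characters take polynomial time.*

*(b) Suppose that each $[\![\varphi]\!]$ has a characteristic set $D_\varphi$ for $\Lambda$, and let $B_*$ be a core set of $K$. For the algorithm that outputs $G_B$, the target has a characteristic set of at most $|B_*|+\sum_{\varphi\in\Phi}(|D_\varphi|+1)$ strings. None of them is longer than the longest string of $B_*$.*

**Proof** For $\varphi\in\Phi$, let $\sigma_\varphi$ be the infinite sequence $a_1,a_2,\dots$ defined in step 2 with $b=b_\varphi$ and $\chi=\chi_\varphi$. By Lemma 18, it is a presentation of $[\![\varphi]\!]$. Call a time $t$ *good* if, for every $\varphi\in\Phi$, the set $W$ contains $\chi_\varphi\odot b_\varphi$ and $\Lambda$ is correct on the first $t$ entries of $\sigma_\varphi$.

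List $\Phi$ as $\varphi_1,\dots,\varphi_m$ in increasing order of least characters. We claim that at a good time the $j$th iteration selects $b_{\varphi_j}$ and finds a predicate denoting $[\![\varphi_j]\!]$. Assume this for the earlier iterations. Every character not yet covered satisfies some $\varphi_i$ with $i\ge j$, so it is at least $b_{\varphi_j}$. The anchor $b_{\varphi_j}$ occurs in $W$ and is not yet covered. It is therefore selected, together with the context $\chi_{\varphi_j}$. This proves the claim, and the loop stops after $m$ iterations.

The spelling of $\alpha\in\Phi^+$ with least characters belongs to $L_*$ exactly when $\alpha\in K$. Hence, at a good time and up to the names of predicates, $B$ consists of the strings of $K$ whose spellings belong to $W$.

(a) Eventually every time is good and the predicates $\theta_b$ no longer change. From then on $B$ increases to $K$. By Lemma 3 there is a least $n_0$ with $H(K_{\le n_0})=K$. Eventually $B_{\le n_0}=K_{\le n_0}$, and $B$ contains a string outside $H(K_{\le n})$ for each $n<n_0$. The output is then constant and correct. The loop runs at most once per character occurring in $W$, and the grammars are built and parsed in polynomial time.

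(b) Take the spellings of the members of $B_*$ with least characters, and the strings $\chi_\varphi\odot a$ for $a\in D_\varphi\cup\{b_\varphi\}$. If $W$ includes these strings, the time is good and $B_*\subseteq B\subseteq K$. So $H(B)=K$. Every $\varphi$ occurs in $B_*$, so the minimality of $\chi_\varphi$ gives the bound on lengths. ∎

Part (b) concerns the full grammar $G_B$. The convergent learner of part (a) may need further examples to discard smaller values of $n$.

No comparable bound holds for arbitrary anchors. Let $\Psi$ consist of the nonempty subsets of $\mathbb N$ with at most three elements, and let $\mathcal L$ be the class of Corollary 17 for $k=2$. This class is identifiable, because $\Psi$ has finite elasticity. Let $L_n=A_1\cdots A_n$, where the $A_i$ are disjoint sets of three characters. It belongs to $\mathcal L$ and has a grammar of size $O(n)$.

**Proposition 20** *For any algorithm that has characteristic sets for all members of $\mathcal L$, every characteristic set of $L_n$ has at least $(3/2)^n$ elements.*

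**Proof** Let $T\subseteq L_n$ with $|T|<(3/2)^n$. Choose $z_i\in A_i$ independently and uniformly. A given string of $L_n$ avoids all the $z_i$ with probability $(2/3)^n$. So for some choice, every string of $T$ contains some $z_i$.

Write $A_i=\{z_i,a_{i,0},a_{i,1}\}$ and put $\varphi_{i,b}=\{z_i,a_{i,b}\}$. These predicates form an anchored lexicon of overlap 2. Let

$$K'=\{\,\varphi_{1,b_1}\cdots\varphi_{n,b_n}\mid b_1+\dots+b_n\text{ is even}\,\}.$$

This skeleton is reduced. It is substitutable, because substrings that share a context occupy the same positions and have the same parity.

An occurrence of $z_i$ lets us adjust the parity, so $T\subseteq[\![K']\!]$. On the other hand, $a_{1,1}a_{2,0}\cdots a_{n,0}\notin[\![K']\!]$, so $[\![K']\!]\subsetneq L_n$. On the union of $T$ and a characteristic set of $[\![K']\!]$, the algorithm describes $[\![K']\!]$. Hence $T$ is not characteristic for $L_n$. ∎

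## 6. Discussions

Disjoint predicates are not needed for learning substitutable grammars from positive data, but anchors are. For a known lexicon, the same boundary holds for every identifiable class of context-free skeletons that includes the substitutable linear languages, such as the $k,l$-substitutable CFLs. Theorem 11 gives one direction, and restricting the examples to anchors gives the other.

The boundary is different for regular skeletons. Suppose that $\Phi=\{0,1\}$ with $[\![0]\!]\subsetneq[\![1]\!]$, and order strings of equal length position by position. Fix $a_0\in[\![0]\!]$ and $a_1\in[\![1]\!]-[\![0]\!]$. The examples over $\{a_0,a_1\}$ spell the downward closure of the skeleton $K$. If $M$ is the set of maximal strings of $K$, then each $M_{\le n}$ can be computed in the limit, and $[\![M]\!]=[\![K]\!]$.

When $K$ is regular and substitutable, $M$ is regular. Lemma 3 then gives $H(M_{\le n})\subseteq K$ for all $n$, and $M\subseteq H(M_{\le n})$ for large $n$. A learner succeeds by using the least $n$ whose hypothesis generates all the examples. Thus the skeletons in Theorem 11 cannot always be chosen regular. We do not know exactly which lexicons make the regular substitutable skeletons identifiable.

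## Appendix A.

At overlap 1, a learner for single predicates suffices for reduced skeletons. At overlap 2, a learner for unions of any fixed number of predicates may not suffice.

**Proposition 21** *For every $m\ge1$ there is a predicate class $\Psi$ whose unions of at most $m$ predicates are identifiable, but for which the class of Corollary 17 with $k=2$ is not identifiable.*

**Proof** Let $q=m+1$. Let $\Psi$ consist of a predicate $\top$ for $\mathbb N$ and all nonempty finite sets that lie within one residue class modulo $q$. A union of at most $m$ predicates is either $\mathbb N$ or a finite set that misses a residue class. A learner identifies these unions by conjecturing the observed set until all $q$ residues have appeared, and $\top$ afterwards.

Let $L=[\![\top^{2q}]\!]$, and let $T$ be any finite subset of $L$. For $0\le i<q$, let $F_i$ be the set of characters in $T$ with residue $i$. For $b\in\{0,1\}$, obtain $\varphi_{2i+b}$ by adding to $F_i$ a new character of residue $i$, different for the two values of $b$. These predicates form an anchored lexicon of overlap at most 2. Put

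$$K'=\{\,\varphi_{j_1}\cdots\varphi_{j_{2q}}\mid j_1+\dots+j_{2q}\equiv0\pmod{2q}\,\}.$$

This skeleton is reduced. It is substitutable, because substrings that share a context have the same length and the same sum modulo $2q$.

For a string of $T$, the bit $b$ can be chosen freely at each of the $2q$ positions, so the sum can take any residue. Hence $T\subseteq[\![K']\!]$. Also $[\![K']\!]$ is finite, so $[\![K']\!]\subsetneq L$. Taking for $T$ the entries of a locking sequence for $L$ contradicts $(\ast)$. ∎
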